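# Federated Submodular Bandits with Shared Realizations: An Exponential Speedup

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies federated submodular bandits in which all agents face the same realization of the reward. At each step, $m$ agents simultaneously play sets of at most $k$ out of $n$ arms, and each observes the value of its own set under one common monotone submodular function. Averaging repeated plays, which gives a linear speedup under independent noise, gains nothing here. We show that the optimal speedup is nevertheless $M=\min\{2^m,mk,n\}$, up to logarithmic factors. Precisely, for every fixed $\alpha\in(0,1-1/e)$ and $n\ge 40k/\alpha$, the minimax $\alpha$-regret per agent is $\tilde\Theta(\min\{T,nk/M\})$, for both stochastic and oblivious adversarial rewards. Thus $\log_2k$ agents that share their noise learn about as fast as $k$ agents with independent noise can. At the factor $1-1/e$ itself, we obtain regret $\tilde{\mathcal O}(\min\{(nk/M)^{1/3}T^{2/3},\,nk^3/M\})$. The main tool is a non-adaptive group test that gives unbiased estimates of the marginal gains of any monotone submodular function.

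## 1. Introduction

In a combinatorial multi-armed bandit with *bandit feedback*, an agent repeatedly chooses a subset of $n$ base arms and sees only the reward of that subset. We consider monotone submodular rewards under a cardinality constraint $k$, a standard model for recommendation, influence maximization and data summarization.

Fourati et al. (2024a) introduced a federated version of this problem. In their algorithm, C-MA-MAB, all $m$ agents play the same set and a server averages the rewards. The observations are independent, so this yields a linear speedup. In their data summarization application, the noise comes from the random minibatch on which a summary is scored. Suppose that one minibatch is drawn per step and used by all agents. Then the server averages $m$ copies of one number, and the speedup disappears. The same happens when several seed sets are scored on one simulated cascade. *What is collaboration worth when the agents share the realization?*

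It can be worth much more than under independent noise. The answer is governed by

$$M=\min\{2^m,\;mk,\;n\},\qquad D=\frac{nk}{M}.\tag{1}$$

The number $M$ bounds the number of cells in the Venn diagram of $m$ feasible sets, and we prove that it is the optimal speedup up to logarithmic factors. The speedup grows exponentially until $m\approx\log_2k$, then grows by $k$ per agent, and saturates at $m\approx n/k$.

The difficulty is that the agents act simultaneously. A learner with sequential access to one realization could locate a large marginal gain by bisection. Our agents must fix all their sets before seeing any value, and the reward is not additive, so linear sketches do not apply.

**Contributions:** We construct an unbiased estimator of marginal gains with which $q+3$ agents examine nearly $2^q$ arms at once. We use it in a polynomial-time federated algorithm whose regret bounds have the form of the best single-agent bounds known to us, with $nk$ replaced by $D$. We prove a lower bound that matches at every fixed factor below $1-1/e$, for all $m$ and $T$. The same argument shows that independent noise allows at most a linear speedup, which separates the two models by a factor of $k$ up to logarithms. Table 1 summarizes the results.

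| Result | Realizations | $(1-1/e)$-regret | $\alpha$-regret, fixed $\alpha<1-1/e$ |
|---|---|---|---|
| Fourati et al. (2024a) | independent | $(nk^2/m)^{1/3}T^{2/3}$ | |
| Nikolaou & Terzi (2026) | one agent | $k\sqrt{nT}$ | |
| Quinn & Aggarwal (2026) | one agent | $\min\{(nk)^{1/3}T^{2/3},nk^3\}$ | bounded in $T$ |
| **Our upper bound** | shared | $\min\{D^{1/3}T^{2/3},k^2D\}$ | $\min\{T,D\}$ |
| **Our lower bound** | shared | $\min\{T,D\}$ | $\min\{T,D\}$ |
| **Our lower bound** | independent | $\min\{T,nk/m\}$ | $\min\{T,nk/m\}$ |

*Table 1. Regret per agent, omitting constants and logarithmic factors.*

## 2. Problem Statement

Let $\Omega$ be a set of $n$ arms and let $2\le k\le n$. An action is a set $S\subseteq\Omega$ with $|S|\le k$. We write $S+v$ and $S-v$ for adding and removing an arm, and $x^+=\max\{x,0\}$.

At each step $t\le T$ there is a reward function $f_t:2^\Omega\to[0,1]$. It is monotone and submodular, meaning that
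$$f_t(S+v)-f_t(S)\ge f_t(S'+v)-f_t(S')\ge0\qquad\text{whenever }S\subseteq S'.$$
The agents simultaneously choose actions $S_{1,t},\dots,S_{m,t}$, and agent $i$ receives and observes $f_t(S_{i,t})$. Between steps they may communicate through a server.

In the *stochastic* setting the $f_t$ are i.i.d. with mean $f$, and $\mathrm{OPT}=T\max_{|S|\le k}f(S)$. In the *oblivious* setting the sequence is fixed in advance, and $\mathrm{OPT}=\max_{|S|\le k}\sum_tf_t(S)$. The expected $\alpha$-regret of agent $i$ is
$$\mathcal R_i^\alpha(T)=\alpha\,\mathrm{OPT}-\mathbb E\sum_{t=1}^Tf_t(S_{i,t}).$$
An oblivious upper bound implies the stochastic one, because the expectation of a maximum is at least the maximum of the expectations. We therefore prove upper bounds in the oblivious setting and lower bounds in the stochastic setting.

We call this the *shared* model. In the *independent* model, each agent receives its own independent draw of $f_t$. The notation $\tilde{\mathcal O}$ hides powers of $\log n$.

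## 3. Related Work

**Combinatorial Single-Agent:** Submodular bandits go back to Streeter & Golovin (2008). Nie et al. (2023) and Fourati et al. (2024b) adapt offline algorithms to stochastic rewards. Nikolaou & Terzi (2026) obtain $\sqrt T$ regret by running exponential weights on a potential in the style of Filmus & Ward (2014). Quinn & Aggarwal (2026) sharpen this and obtain bounds independent of $T$. Our inequality (6) is the linearization of Nikolaou & Terzi. Both 2026 papers also use the slack between $1-(1-1/k)^k$ and $1-1/e$, as we do. Our contribution is the dependence on $m$.

**Multi-Agent and Multi-Point Feedback:** The closest model is that of Fourati et al. (2024a). Shared realizations correspond to multi-point feedback in convex optimization (Agarwal et al., 2010; Duchi et al., 2015). There a second point cancels the common noise, and further points are averaged. Compressed sensing does better when gradients are assumed sparse or compressible (Cai et al., 2022). We make no such assumption.

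**Group Testing and Sketching:** Our estimator borrows four ideas:

- separating systems of tests (Spencer, 1970);
- identification of a dominant item by group tests (Cormode & Muthukrishnan, 2005);
- geometric subsampling (Indyk & Woodruff, 2005);
- debiasing by a random term of a telescoping sum (Rhee & Glynn, 2015).

The new parts are a certificate that submodularity makes monotone, and a way to telescope it using one extra agent. Mukherjee et al. (2024) use group testing in combinatorial bandits for a different purpose, to select an action with fewer oracle calls. Our hard instances are best-of-$k$ bandits (Simchowitz et al., 2016).

## 4. Shared-Realization Framework

We first define the estimator and then the online algorithm.

### 4.1. Pooled Estimation of Marginal Gains

Fix a realization $f$ and a base set $X$. Define
$$h(A)=f(X\cup A)-f(X),\qquad w_v=h(\{v\}),\qquad \nu=\frac1n\sum_{v\in\Omega}w_v.$$
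The function $h$ is monotone and submodular with $h(\emptyset)=0$, hence subadditive. One agent plays $X$, and every other agent can then supply one value of $h$.

Fix an integer $q\ge0$. A *label* is a subset of $\{1,\dots,q\}$ of size $\lfloor q/2\rfloor$. A *pool* is a set $P$ of arms carrying distinct labels $C(v)$. Its $b$-th *test* is $P^b=\{v\in P:b\in C(v)\}$. Subsets of a pool inherit its labels.

**Definition 4.1 (Certificate).** For an arm $v$ in a pool $P$, let
$$a_v(P)=\Big(h(P)-\sum_{b\notin C(v)}h(P^b)\Big)^+.$$

The tests that avoid $v$ cover the rest of the pool, so any value they cannot explain is due to $v$. The same $q+1$ values of $h$ give the certificates of all arms in $P$.

A certificate can underestimate $w_v$. We correct this by comparing a pool with a random half of it. Evaluating both in full would double the number of agents and give a speedup of only $2^{m/2}$. We instead change one value at a time.

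**Definition 4.2 (Increments).** For pools $P\subseteq Q$ and $v\in P$, put $a_v^{-1}=a_v(Q)$. For $0\le r\le q$, put
$$a_v^r=\Big(h(P)-\sum_{b\notin C(v),\,b\le r}h(P^b)-\sum_{b\notin C(v),\,b>r}h(Q^b)\Big)^+,\qquad \Delta_v^r=a_v^r-a_v^{r-1}.$$

For a given $r$, the increments of all $v\in P$ are determined by $q+2$ values of $h$. For $r=0$ these are $h(P)$, $h(Q)$ and all $h(Q^b)$. For $r\ge1$ they are $h(P)$, the $h(P^b)$ with $b\le r$, and the $h(Q^b)$ with $b\ge r$.

The following procedure examines $g$ pools in parallel. The pools are disjoint and uniformly random, and each receives uniformly random distinct labels.

> **Sketch$(X,L)$**
>
> Let $N=1+L(q+1)$. Choose one of the following $N$ modes uniformly at random.
>
> - **Top mode.** Draw $g$ pools of size $2^L$. For each pool $Q$ and each $v\in Q$, set $\hat w_v=\frac{Nn}{g2^L}\,a_v(Q)$.
> - **Mode $(\ell,r)$**, for $0\le\ell<L$ and $0\le r\le q$. Draw $g$ pools of size $2^{\ell+1}$, and a uniformly random half $P$ of each pool $Q$. For each $v\in P$, set $\hat w_v=\frac{Nn}{g2^\ell}\,\Delta_v^r$.
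>
> Set all other coordinates of $\hat w$ to zero.

All required sets are determined before any value is observed, so the sketch takes one time step.

### 4.2. Online Multi-Agent Algorithm

Assume $m\ge3$; Appendix C treats $m\le2$. Set
$$q=\min\{m-3,\,2\lceil\log_2k\rceil\},\quad K=\min\Big\{k,\binom q{\lfloor q/2\rfloor}\Big\},\quad g=\min\Big\{\Big\lfloor\frac{m-1}{q+2}\Big\rfloor,\Big\lfloor\frac nK\Big\rfloor\Big\}.$$
Let $H=\sum_{j=1}^k1/j$. For $0\le j<k$, set
$$c_j=\Big(1-\frac1k\Big)^{k-1-j},\quad \rho_j=\frac1{2H}\Big(\frac1{j+1}+\frac1{k-j}\Big),\quad L_j=\lfloor\log_2\min\{K,k-j\}\rfloor.$$
Then $c_j\in[1/e,1]$ and $\rho$ is a probability distribution. Given $\epsilon\in(0,1/2]$, set
$$\bar N=1+(q+1)\log_2K,\qquad B=\frac{16H\bar N^2nk}{gK},\qquad \eta=\frac{\epsilon^2}{20B}.$$
Let $\mathrm{clip}_\tau$ denote projection onto $[-\tau,\tau]$. The server keeps weights on the arms and on one extra expert $\circ$, which stands for a uniformly random arm.

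> **Algorithm 1**
>
> Start with $p$ uniform on $\Omega\cup\{\circ\}$. At each step:
>
> 1. Draw $x_1,\dots,x_k$ i.i.d. from $\bar p(v)=p(v)+p(\circ)/n$. Let $X_j=\{x_1,\dots,x_j\}$ and $Y=0$.
> 2. With probability $1-\epsilon$, all agents play $X_k$.
> 3. Otherwise explore. Draw $j\sim\rho$ and do one of the following, each with probability $1/2$. Agents that are not needed play $X_k$.
>    - Run Sketch$(X_j,L_j)$ and set $Y_v=\frac{2c_j}{\epsilon\rho_j}\hat w_v$ for $v\in\Omega$.
>    - Draw a uniform arm $U$. Two agents play $X_j$ and $X_j+U$. Set $Y_\circ=\frac{2c_j}{\epsilon\rho_j}\big(f_t(X_j+U)-f_t(X_j)\big)$.
> 4. Set $Z_v=\mathrm{clip}_{1/\eta}(Y_v)$, multiply each $p(v)$ by $e^{\eta Z_v}$, and normalize.

**Remark 4.3.** The sketch is noisy when random arms have large marginal gains, since many arms in a pool then compete. The expert $\circ$ earns a large gain at exactly those steps. The regret bound against $\circ$ will therefore control the total noise.

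## 5. Theoretical Analysis

We bound in turn the resources used, the estimation error and the regret. We then give the lower bound.

### 5.1. Communication Analysis

The distribution $p$ changes only at exploration steps. At other steps each agent can draw its own copy of $X_k$, which leaves its expected reward unchanged. Hence the expected number of communication rounds is $\epsilon T$, and an agent uploads at most one number per round. Appendix A proves the following lemma.

**Lemma 5.1.** *Algorithm 1 uses at most $m$ agents and plays only feasible sets. Moreover, $B=\mathcal O(D\log^6k)$.*

### 5.2. Estimation Analysis

The next two lemmas are proved in Appendix B.

**Lemma 5.2.** *For pools $P\subseteq Q$ and $v\in P$:*

1. *$a_v(Q)\le a_v(P)\le a_v(\{v\})=w_v$.*
2. *$\Delta_v^0\le0\le\Delta_v^r$ for $r\ge1$, and $\sum_{r=0}^q\Delta_v^r=a_v(P)-a_v(Q)\ge0$.*
3. *$\sum_{r=0}^q(\Delta_v^r)^2\le q\,w_v\sum_{u\in Q-v}w_u$.*

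**Lemma 5.3.** *For every arm $v$ and every $\tau>0$, the output of* Sketch$(X,L)$ *satisfies*
$$\mathbb E\,\hat w_v=w_v,\qquad \mathbb E\,\hat w_v^2\le\frac{2N^2n}{g}\,w_v\,(2^{-L}+\nu),\qquad \mathbb E\,\mathrm{clip}_\tau(\hat w_v)\ge0.$$

For comparison, measuring $g$ random arms individually gives second moment $(n/g)w_v^2$, which can equal $(n/g)w_v$. The sketch improves this worst case by the factor $2^{-L}+\nu$, up to logarithms. The last inequality lets us clip the estimates although they can be negative.

### 5.3. Regret Analysis

Let $\alpha_k=1-(1-1/k)^k$.

**Theorem 5.4.** *For every $m\ge1$ and $\epsilon\in(0,1/2]$, there is a polynomial-time algorithm in the shared model such that, for every oblivious sequence and every agent $i$,*
$$\mathbb E\sum_{t=1}^Tf_t(S_{i,t})\ge(\alpha_k-5\epsilon)\,\mathrm{OPT}-\mathcal O\Big(\frac{D\log^6k\,\log n}{\epsilon^2}\Big).$$

**Corollary 5.5.** *For a suitable $\epsilon$, every agent has*
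$$\mathcal R_i^{1-1/e}(T)\le\tilde{\mathcal O}\big(\min\{D^{1/3}T^{2/3},\,k^2D\}\big)\le\tilde{\mathcal O}\big(\sqrt{kDT}\big).$$

*Proof.* We have $(1-1/k)^k\le e^{-1-1/(2k)}\le 1/e-1/(9k)$. Taking $\epsilon=1/(45k)$ gives the bound $k^2D$. If $T\ge8D$, taking $\epsilon=(D/T)^{1/3}$ gives the bound $D^{1/3}T^{2/3}$. If $T<8D$, the trivial bound $T$ implies it. The last inequality is the geometric mean of the two bounds with weights $3/4$ and $1/4$. ∎

We now prove Theorem 5.4 for $m\ge3$, using Algorithm 1.

#### 5.3.1. Analysis of One Step

Condition on the past, so that $p$ is fixed, and write $f=f_t$. Sums over $j$ run from $0$ to $k-1$. Define the random variables
$$w_{j,v}=f(X_j+v)-f(X_j),\qquad \nu_j=w_{j,\circ}=\frac1n\sum_{v\in\Omega}w_{j,v},\qquad \mu_j=\sum_{v\in\Omega\cup\{\circ\}}p(v)w_{j,v},$$
and the numbers
$$\phi_j=\mathbb Ef(X_j),\quad \phi=\phi_k,\quad V=\sum_j\mathbb E\nu_j,\quad \Gamma=\sum_jc_j(\phi_{j+1}-\phi_j),\quad \lambda=\frac{\eta B}\epsilon=\frac\epsilon{20}.$$
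The variable $\mu_j$ is the conditional mean of $f(X_{j+1})-f(X_j)$ given $x_1,\dots,x_j$. Therefore $\Gamma=\sum_jc_j\mathbb E\mu_j\le\sum_j\mathbb E\mu_j\le\phi$.

**Lemma 5.6.** *For every set $O$ of $k$ arms,*
$$\sum_vp(v)\,\mathbb E[Z_v+\eta Z_v^2]\le\Gamma+2\lambda(\phi+V),\tag{2}$$
$$\mathbb EZ_\circ\ge V/e,\tag{3}$$
$$\frac1k\sum_{v\in O}\mathbb EZ_v\ge\Gamma-\phi+(\alpha_k-\lambda)f(O)-\lambda V.\tag{4}$$

*Proof.* Let $I_j$ indicate that the step explores with index $j$. Given $x_1,\dots,x_k$, let $z_{j,v}$ and $y_{j,v}$ be the conditional means of $I_jZ_v$ and $I_jY_v^2$. The conditional mean of $I_jY_v$ is $c_jw_{j,v}$, by Lemma 5.3 for arms and directly for $\circ$.

Since $1/\rho_j\le2H\min\{j+1,k-j\}$, $2^{-L_j}\le2/\min\{K,k-j\}$ and $K\le k$, we have
$$\frac{2^{-L_j}+\nu_j}{\rho_j}\le\frac{4Hk}K\big(1+(j+1)\nu_j\big).$$
For an arm $v$, Lemma 5.3 then gives
$$y_{j,v}\le\frac{2c_j}{\epsilon\rho_j}\cdot\frac{2\bar N^2n}g\,w_{j,v}(2^{-L_j}+\nu_j)\le\frac B\epsilon\,c_jw_{j,v}\big(1+(j+1)\nu_j\big).$$
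The final bound also holds for $v=\circ$, because $gK\le n$ implies $0\le Y_\circ\le4Hk/\epsilon\le B/\epsilon$.

Put $\kappa_j=\lambda(1+(j+1)\nu_j)$. Using $|x-\mathrm{clip}_{1/\eta}(x)|\le\eta x^2$ and the last part of Lemma 5.3, we obtain
$$|z_{j,v}-c_jw_{j,v}|\le\eta y_{j,v}\le\kappa_jc_jw_{j,v},\qquad z_{j,v}\ge0.\tag{5}$$

*Proof of (2).* By (5) and $Z_v^2\le Y_v^2$, the left side is at most
$$\sum_j\mathbb E[c_j\mu_j(1+2\kappa_j)]\le\Gamma+2\lambda\Big(\phi+\sum_j(j+1)\mathbb E[\nu_j\mu_j]\Big).$$
By submodularity, $\nu_j$ is nonincreasing along every sample path. Thus
$$\sum_j(j+1)\mathbb E[\nu_j\mu_j]\le\sum_{l=0}^{k-1}\mathbb E\Big[\nu_l\sum_{j\ge l}\mu_j\Big]=\sum_{l=0}^{k-1}\mathbb E\big[\nu_l\,(f(X_k)-f(X_l))\big]\le V.$$

*Proof of (3).* Since $0\le\eta Y_\circ\le\lambda\le1$, this coordinate is never clipped. Hence $\mathbb EZ_\circ=\sum_jc_j\mathbb E\nu_j\ge V/e$.

*Proof of (4).* Monotonicity and submodularity give $\sum_{v\in O}w_{j,v}\ge(f(O)-f(X_j))^+$. Both parts of (5) together give
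$$\sum_{v\in O}z_{j,v}\ge c_j(1-\kappa_j)^+\big(f(O)-f(X_j)\big)^+\ge c_j\big(f(O)-f(X_j)\big)-\kappa_jf(O).$$
Take expectations, sum over $j$ and divide by $k$. The subtracted terms total at most $\lambda f(O)+\lambda V$. For the other terms, note that $\sum_jc_j=k\alpha_k$, and that $\sum_jc_j(\phi_{j+1}-(1-1/k)\phi_j)$ telescopes to $\phi-(1-1/k)^k\phi_0\le\phi$. Therefore
$$\frac1k\sum_jc_j\big(f(O)-\phi_j\big)\ge\Gamma-\phi+\alpha_kf(O).\tag{6}$$
This proves (4). ∎

#### 5.3.2. Regret of an Agent over All Steps

Restore the time index and let $\Lambda=\ln(n+1)/\eta$. We use the standard analysis of exponential weights (Auer et al., 2002). Since $e^x\le1+x+x^2$ for $x\le1$, the logarithm of the total unnormalized weight grows at step $t$ by at most $\eta\sum_vp_t(v)(Z_{t,v}+\eta Z_{t,v}^2)$. Comparing with the weight of any expert $u$ gives
$$\sum_tZ_{t,u}\le\Lambda+\sum_t\sum_vp_t(v)\big(Z_{t,v}+\eta Z_{t,v}^2\big).\tag{7}$$

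Let $\Phi$ and $\Psi$ be the expected sums of $\phi$ and $V$ over all steps. Apply (7) with $u=\circ$, and use (2), (3) and $\Gamma\le\phi$:
$$\Psi/e\le\Lambda+(1+2\lambda)\Phi+2\lambda\Psi.$$
As $\lambda\le1/40$, this gives $\Psi\le4\Lambda+5\Phi$.

Next let $O$ be an optimal set, with $|O|=k$ by monotonicity. Average (7) over $u\in O$ and use (2) and (4). The terms $\Gamma$ cancel, leaving
$$(\alpha_k-\lambda)\,\mathrm{OPT}\le\Lambda+(1+2\lambda)\Phi+3\lambda\Psi\le2\Lambda+(1+\epsilon)\Phi.$$
Each agent earns at least $(1-\epsilon)\Phi$ in expectation. Since $1-2\epsilon\le\frac{1-\epsilon}{1+\epsilon}\le1$, this is at least $(\alpha_k-3\epsilon)\mathrm{OPT}-2\Lambda$. Finally, $2\Lambda=40B\ln(n+1)/\epsilon^2$, and Lemma 5.1 completes the proof. ∎

### 5.4. Lower Bound

**Theorem 5.7.** *Let $\alpha\in(0,1]$ and $n\ge40k/\alpha$. For every algorithm in the shared model, even with unlimited communication and computation, and every agent $i$, there is a stochastic instance with*
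$$\mathcal R_i^\alpha(T)\ge0.15\,\alpha\,\min\{T,\ \alpha^3D/4000\}.$$
*In the independent model, the same bound holds with $nk/m$ in place of $D$.*

The proof is in Appendix D. It shows that each cell of the Venn diagram of the played sets supplies a bounded amount of information, whatever the size of the cell. Combining the theorem with Theorem 5.4 at $\epsilon=(1-1/e-\alpha)/5$, and with the trivial bound $T$, gives our main result.

**Corollary 5.8.** *Fix $\alpha\in(0,1-1/e)$. For all $m$, $T$ and $n\ge40k/\alpha$, the minimax $\alpha$-regret per agent in the shared model is*
$$\tilde\Theta\Big(\min\Big\{T,\ \frac{nk}{2^m}+\frac nm+k\Big\}\Big),$$
*in both the stochastic and the oblivious setting.*

**Remark 5.9.** Submodularity of the mean alone does not suffice. Given a mean $f$, let the values $f_t(S)$ be Bernoulli variables that are independent across sets. Agents in the independent model can simulate this feedback, so the lower bound with $nk/m$ applies. That bound also applies if each agent sees only a private Bernoulli sample with mean $f_t(S_{i,t})$.

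## 6. Application to Data Summarization

In stochastic data summarization, the realized reward is
$$f_t(S)=\frac1{|R_t|}\sum_{d\in R_t}\max_{v\in S}\mathrm{sim}(d,v),$$
where $R_t$ is a random minibatch, similarities lie in $[0,1]$, and $f_t(\emptyset)=0$. Every realization is monotone and submodular, so Corollary 5.5 applies.

**Corollary 6.1.** *If the agents use a common minibatch and $2\log_2k\le m\le n/k$, then each agent can achieve $(1-1/e)$-regret $\tilde{\mathcal O}(m^{-1/3}n^{1/3}T^{2/3})$.*

With independent minibatches, C-MA-MAB guarantees $\tilde{\mathcal O}(m^{-1/3}k^{2/3}n^{1/3}T^{2/3})$. Agents that hold the same dataset can thus remove the factor $k^{2/3}$ by sharing a random seed. The price is more communication at long horizons: $\mathcal O(D^{1/3}T^{2/3})$ rounds in expectation, against $\tilde{\mathcal O}(n)$ for C-MA-MAB.

## Conclusion

When agents share a monotone submodular realization, the optimal speedup at every fixed factor below $1-1/e$ is $\min\{2^m,mk,n\}$, up to logarithmic factors. At $1-1/e$ itself, our bounds show that $\tilde\Theta(D)$ steps are necessary and sufficient to bring the average regret below a small constant. They do not determine the optimal dependence on $T$ at longer horizons.

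## A. Communication Analysis

*Proof of Lemma 5.1.* Since $q+2\le m-1$ and $K\le n$, we have $g\ge1$. The sketch uses at most $1+g(q+2)\le m$ agents. Its pools have size at most $2^{L_j}\le\min\{K,k-j\}$. So there are enough labels, the $g$ disjoint pools fit in $\Omega$, and every played set has at most $k$ arms.

We claim that $gK\ge M/(8(q+3))$.

**Case 1: $q=m-3$.** Here $\binom q{\lfloor q/2\rfloor}\ge2^q/(q+1)\ge M/(8(q+1))$ and $k\ge M/m=M/(q+3)$. The claim follows from $g\ge1$.

**Case 2: $q=2\lceil\log_2k\rceil$.** Here $\binom q{q/2}\ge2^{q/2}\ge k$, so $K=k$. Using $\lfloor x\rfloor\ge x/2$ for $x\ge1$, we get $gK\ge\min\{mk/(4(q+2)),\,n/2\}$, which implies the claim.

Thus $B\le128(q+3)H\bar N^2D$. Both $q$ and $H$ are $\mathcal O(\log k)$, and $\bar N=\mathcal O(\log^2k)$. ∎

## B. Estimation Analysis

*Proof of Lemma 5.2.*

(1) In the pool $\{v\}$, every test that avoids $v$ is empty, so $a_v(\{v\})=w_v$. It remains to show that deleting an arm $u\ne v$ from a pool $Q$ cannot decrease $a_v$. Distinct labels have equal size, so there is some $b\in C(u)\setminus C(v)$. By submodularity,
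$$h(Q^b)-h(Q^b-u)\ge h(Q)-h(Q-u).$$
So this subtracted term falls by at least as much as the leading term does. The other subtracted terms do not increase.

(2) Passing from $a_v^{-1}$ to $a_v^0$ replaces the leading term $h(Q)$ by $h(P)\le h(Q)$. Each later step either changes nothing or replaces a subtracted term $h(Q^r)$ by $h(P^r)\le h(Q^r)$. This gives the signs. The sum telescopes, $a_v^q=a_v(P)$, and part (1) applies.

(3) Let $W=\sum_{u\in Q-v}w_u$. By parts (1) and (2), all of $a_v^{-1},\dots,a_v^q$ lie in $[0,w_v]$. Each arm belongs to at most $q/2$ tests, so subadditivity gives $\sum_{b\notin C(v)}h(Q^b)\le qW/2$. Since $h(Q)\ge h(P)\ge w_v$, all of $a_v^{-1},\dots,a_v^q$ are at least $w_v-qW/2$. They therefore lie in an interval of length $d=\min\{w_v,qW/2\}$. By the signs in part (2),
$$\sum_{r=0}^q(\Delta_v^r)^2\le(\Delta_v^0)^2+(a_v^q-a_v^0)^2\le2d^2\le q\,w_vW.\qquad∎$$

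*Proof of Lemma 5.3.* Let $A_\ell$ be the mean of $a_v$ over a uniformly random, uniformly labelled pool of size $2^\ell$ that contains $v$. Then $A_0=w_v$.

In the top mode, $v$ lies in a pool with probability $g2^L/n$. In mode $(\ell,r)$, it lies in one of the halves $P$ with probability $g2^\ell/n$. Given this event, the law of $(P,Q)$ does not depend on $r$, and each of $P$ and $Q$ is a uniform labelled pool of its size containing $v$. Write $\mathbb E_\ell$ for expectation under this law.

*Mean.* The scaling factors cancel the probabilities of the mode and of including $v$. Hence
$$\mathbb E\hat w_v=A_L+\sum_{\ell<L}\mathbb E_\ell\sum_r\Delta_v^r=A_L+\sum_{\ell<L}(A_\ell-A_{\ell+1})=w_v.$$

*Second moment.* Since $2^{\ell+1}\le n$,
$$\mathbb E_\ell\sum_{u\in Q-v}w_u\le\frac{2^{\ell+1}-1}{n-1}\,n\nu\le2^{\ell+1}\nu.$$
Lemma 5.2, together with $w_v\le1$ and $Lq\le N$, gives
$$\mathbb E\hat w_v^2\le\frac{Nn}{g2^L}w_v^2+\sum_{\ell<L}\frac{Nn}{g2^\ell}\,q\,w_v\,2^{\ell+1}\nu\le\frac{2N^2n}g\,w_v(2^{-L}+\nu).$$

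*Clipped mean.* The top mode contributes a nonnegative amount. The modes of level $\ell$ together contribute $\mathbb E_\ell\sum_r\mathrm{clip}_{\tau'}(\Delta_v^r)$, where $\tau'=\tau g2^\ell/(Nn)$. By Lemma 5.2(2),
$$\sum_{r\ge1}\min\{\Delta_v^r,\tau'\}\ge\min\Big\{\sum_{r\ge1}\Delta_v^r,\ \tau'\Big\}\ge\min\{-\Delta_v^0,\tau'\}=-\mathrm{clip}_{\tau'}(\Delta_v^0).$$
So this contribution is nonnegative too. ∎

## C. One or Two Agents

For $m\le2$ we have $D\ge nk/4$, so it suffices for all agents to follow one single-agent algorithm. We include the argument for completeness and claim no novelty for it. It uses the occurrence-count estimator of Nikolaou & Terzi (2026); see also Quinn & Aggarwal (2026).

Run exponential weights on $\Omega$ with $\eta=\epsilon^2/(4nkH)$. Draw $x_1,\dots,x_k$ i.i.d. from $\bar p=(1-\epsilon)p+\epsilon/n$. With probability $1-\epsilon$, play $X_k$ and set $Z=0$. Otherwise draw $j$ uniformly from $\{0,\dots,k-1\}$, play $X_{j+1}$, and set
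$$Z_v=\frac{k\,c_j\,f(X_{j+1})\,n_v}{\epsilon\,(j+1)\,\bar p(v)},$$
where $n_v$ counts the occurrences of $v$ among $x_1,\dots,x_{j+1}$. Then $0\le\eta Z_v\le1$.

Use the notation of Section 5.3.1. By exchangeability, $\mathbb EZ_v=G_v+\sum_jc_j\phi_j$, where $G_v=\sum_jc_j\mathbb Ew_{j,v}\ge0$. Since $\sum_v\bar p(v)G_v=\Gamma\le\phi$, we have $\sum_vp(v)G_v\le\Gamma+2\epsilon\phi$. Combining this with (6),
$$\frac1k\sum_{v\in O}\mathbb EZ_v-\sum_vp(v)\mathbb EZ_v\ge\alpha_kf(O)-(1+2\epsilon)\phi.$$

Expanding $n_v^2$ over pairs of positions and using monotonicity gives
$$\mathbb E[f(X_{j+1})n_v^2]\le\big((j+1)\bar p(v)+(j+1)^2\bar p(v)^2\big)\,\mathbb Ef(X_j+v).$$
Let $\bar f=\frac1n\sum_vf(\{v\})$. Using $f^2\le f$, $p\le2\bar p$ and $f(X_j+v)\le f(X_j)+f(\{v\})$, we get
$$\eta\sum_vp(v)\mathbb EZ_v^2\le\frac{2\eta k}\epsilon\big(nH(\phi+\bar f)+k\phi\big)\le\epsilon(\phi+\bar f).$$
The sum of $\bar f$ over all steps is at most $\mathrm{OPT}$. Inequality (7) now gives $(\alpha_k-\epsilon)\mathrm{OPT}\le(1+3\epsilon)\Phi+\Lambda$. The expected reward is therefore at least $(1-\epsilon)\Phi\ge(\alpha_k-5\epsilon)\mathrm{OPT}-\Lambda$, where $\Lambda=4nkH\ln(n+1)/\epsilon^2$. This proves Theorem 5.4 for $m\le2$. ∎

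## D. Lower Bound

*Proof of Theorem 5.7.* Put $\sigma=\alpha/20$ and $s=\min\{1,2\sigma^3D/T\}$. The assumption on $n$ says that $2k/n\le\sigma$.

**Instances.** Draw $\theta_v\sim\mathrm{Bernoulli}(k/n)$ independently for each arm. At each step, independently draw a coin $\zeta_t\sim\mathrm{Bernoulli}(s)$ and counts $\xi_{t,v}\sim\mathrm{Poisson}((\sigma+\theta_v)/k)$. Let
$$f_t(S)=\zeta_t\,\mathbf 1\Big\{\sum_{v\in S}\xi_{t,v}>0\Big\}.$$
This function is monotone and submodular. Given $\theta$, its mean is
$$f(S)=s\Big(1-\exp\Big(-\sum_{v\in S}\frac{\sigma+\theta_v}k\Big)\Big).$$
For feasible $S$, it follows that
$$f(S)\le s\Big(\sigma+\frac1k\sum_{v\in S}\theta_v\Big).\tag{8}$$

The count $\Theta=\sum_v\theta_v$ has mean $k$ and variance at most $k$. Hence $\mathbb E\min\{\Theta,k\}=k-\frac12\mathbb E|\Theta-k|\ge k/2$. Since $1-e^{-x}\ge(1-1/e)x$ on $[0,1]$, we get $\mathbb E\,\mathrm{OPT}\ge0.3\,sT$.

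**Information.** At step $t$, partition $\bigcup_lS_{l,t}$ into *cells*, where two arms share a cell if exactly the same agents play them. There are at most $M$ cells. Add to the transcript the coin $\zeta_t$ and, when $\zeta_t=1$, the total count in each cell. These quantities determine all the observations. Given $\theta$, the past and the actions, the cell totals are independent Poisson variables.

Changing $\theta_v$ from $0$ to $1$ affects only the cell containing $v$, if there is one. If that cell has $b$ arms, its mean changes from some $y\ge\sigma b/k$ to $y+1/k$. The resulting Kullback–Leibler divergence is
$$\frac1k-y\ln\Big(1+\frac1{ky}\Big)\le\frac1{2k^2y}\le\frac1{2\sigma kb}.$$
Let $J_v$ be the sum of $1/b$ over all steps at which $v$ is played. Each cell contributes exactly $1$ to $\sum_vJ_v$, so $\sum_vJ_v\le MT$ always.

Let $\mathrm{KL}_v$ be the divergence of the joint law of $(\theta_u)_{u\ne v}$ and the transcript given $\theta_v=0$, relative to that law given $\theta_v=1$. The actions at step $t$ are chosen before $\zeta_t$ is drawn, and $\Pr(\theta_v=0)\ge1/2$. The chain rule therefore gives
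$$\mathrm{KL}_v\le\frac s{2\sigma k}\,\mathbb E[J_v\mid\theta_v=0]\le\frac s{\sigma k}\,\mathbb EJ_v.$$
Consequently,
$$\frac1n\sum_v\mathrm{KL}_v\le\frac{sT}{\sigma D}\le2\sigma^2.$$

**Reward.** Let $F_v\in[0,1]$ be the fraction of steps at which agent $i$ plays $v$, so that $\sum_vF_v\le k$. Pinsker's inequality gives
$$\mathbb E[F_v\mid\theta_v=1]\le\mathbb E[F_v\mid\theta_v=0]+\sqrt{\mathrm{KL}_v/2}\le2\,\mathbb EF_v+\sqrt{\mathrm{KL}_v/2}.$$
By concavity of the square root,
$$\frac1k\,\mathbb E\sum_v\theta_vF_v=\frac1n\sum_v\mathbb E[F_v\mid\theta_v=1]\le\frac{2k}n+\sigma\le2\sigma.$$
By (8), agent $i$ earns at most $3\sigma sT=0.15\,\alpha sT$ in expectation. Its regret, averaged over $\theta$, is thus at least
$$0.15\,\alpha sT=0.15\,\alpha\min\{T,\ \alpha^3D/4000\}.$$
Some $\theta$ attains at least this average.

**Independent model.** Give each agent its own coin and counts. Reveal each agent's coin and, when it equals $1$, the total count in that agent's set. Each nonempty played set now acts as one cell, and the divergences add over agents. The argument above applies with $J_v=\sum_t\sum_{l:\,v\in S_{l,t}}1/|S_{l,t}|$. Since $\sum_vJ_v\le mT$, it gives the bound with $nk/m$ in place of $D$. ∎
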